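\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[capitalize]{cleveref}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\crefname{assumption}{Assumption}{Assumptions}

\title{Load Following by Exponentially Stable Nonlinear Systems\\ under an Integral Constraint: Cancelling the Geometric Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a storage unit covers the difference between a load and the output of a source, its charge is the integral of the tracking error. We ask how much storage a nonlinear multivariable source needs to follow every load that stays a distance $\delta$ inside its compact convex operating region, and to restore the charge whenever the load settles. The source is assumed to be smooth, to have unit DC gain, and to have uniformly exponentially stable step responses on a compact invariant set. We prove that storage of order $\delta^{-1/2}$ always suffices. The compensator depends on the plant only through one sufficiently large constant. Its feedforward path retraces past loads along a tree, which cancels the unknown geometric phase of the plant. For sources with quadratic ramping losses, the order $\delta^{-1/2}$ is optimal among all causal compensators if and only if the boundary of the region contains a segment. For these sources, every exponent between $0$ and $1/2$ is the exact exponent of some planar region, and the same design attains it. In a three-output example, any design that answers a sinusoidal load without harmonics needs storage of order at least $\delta^{-1}$.
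\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

In a hybrid energy system, the transient response of the source determines how the storage is used. The charge must stay within the capacity of the storage, and it must return to its nominal value after a transient. The second requirement is an integral constraint on the tracking error. It forces the source to overshoot the load, so some of the source's range must be held in reserve. A basic design question is how much storage is needed for a given reserve.

The integral constraint was studied for linear plants by Salih and Das \cite{SD}. Aalipour and Das \cite{AD} showed that feedforward combined with a small integral gain enforces it on the step response of a class of stable nonlinear plants. Their work is the starting point of this paper. It belongs to the theory of low-gain integral control, which was developed for linear plants in \cite{Davison,Morari}, for nonlinear plants in \cite{DL,SP1}, and under convex input constraints in \cite{SP2}. The nonlinear regulation theorems in these works concern constant references. For changing objectives, \cite{Nonhoff} bounds the regret of a constrained linear system by the path length of the target, a bound that grows without limit under a persistent load. Storage has been sized against random generation in networks \cite{Kanoria}, and against arbitrary scalar loads for a prescribed filter \cite{Jensen}. To our knowledge, the least storage with which a general nonlinear source can follow arbitrary loads has not been determined.

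Two effects make this problem different from the step response problem. The first is a loss that is quadratic in the rate of change of the command, as in finite-time thermodynamics \cite{SB}. The second arises only with several inputs. If the command goes around a closed loop, the error integral changes by an amount that need not vanish, however slowly the loop is traversed. This is the geometric phase of a dissipative system \cite{Landsberg,Sinitsyn}. Smoothing the load over a time $L$ uses storage of order $L$, and the two effects then drain the storage at rates of order $L^{-2}$ and $L^{-1}$. A reserve $\delta$ must cover the drain. The first effect alone would suggest storage of order $\delta^{-1/2}$, a type of trade-off familiar from \cite{BG}. The second suggests $\delta^{-1}$. A path that is retraced has no geometric phase \cite{Purcell}, but a load has no reason to retrace its path.

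In this paper, we show that the command can be made to retrace its path even though the load does not. This is done causally, inside the operating region, and without knowledge of the phase. The indexing that achieves it is that of a binary counter, or of the tree in \cite{Fenwick}. For smooth, exponentially stable plants with unit DC gain (\cref{as}), of any order and with any number of channels, we obtain the following results.
\begin{itemize}
\item One explicit compensator restores the charge after every convergent load and uses storage $O(\delta^{-1/2})$ under all loads with reserve $\delta$. The bound improves with the convexity of the operating region, down to $O(\log(1/\delta))$ for a ball. With a single output, bounded storage suffices.
\item If the source has quadratic ramping losses and the boundary of the region contains a segment, then no input improves on the order $\delta^{-1/2}$, even with the model and the future load known. This covers independent limits on two or more channels.
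\item For the same sources, the improved power laws are also sharp. Each is the exact order of the least storage for a suitable planar region.
\end{itemize}

\Cref{sec:problem} defines the problem, separates the two effects above, and shows by an example what goes wrong with time-invariant linear compensation. \Cref{sec:upper} constructs the compensator and bounds its storage. \Cref{sec:lower} proves the lower bounds, and \cref{sec:conc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Definition and the Area of a Slow Transient}\label{sec:problem}

The source is the system
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=h(x,u),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^p .
\end{equation}
The command $u$ is confined to a compact convex set $U$ with nonempty interior, called the operating region. Norms are Euclidean. After translating and scaling $u$ and $y$, we may assume that $U$ lies in the unit ball and contains the ball of radius $a\in(0,1]$ about the origin. Let $\phi(t,x,u)$ be the solution of \cref{eq:plant} from $x$ under a constant input $u$.

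\begin{assumption}\label{as}
The maps $f$ and $h$ are $C^2$. There is a compact set $X$ that is forward invariant under all measurable inputs with values in $U$. Each $u\in U$ has an equilibrium $\pi(u)$ in the interior of $X$, and there are $c_0,\mu_0>0$ such that
\[
h(\pi(u),u)=u,\qquad |\phi(t,x,u)-\pi(u)|\le c_0e^{-\mu_0t}|x-\pi(u)|
\]
for all $x\in X$, $u\in U$ and $t\ge0$.
\end{assumption}

A known DC map with a $C^2$ right inverse near $U$ is reduced to unit gain by placing that inverse at the input. This is the role of the feedforward gain in \cite{AD}. Nothing is assumed about relative degree or zero dynamics.

For $u\in U$, let $d(u)$ be the distance from $u$ to the boundary $\partial U$. This function is concave, $1$-Lipschitz and at most $1$. For $0<\delta\le a/2$, put $U_\delta=\{u\in U:d(u)\ge\delta\}$. This set is convex, and by concavity it contains $(1-\delta/a)U$. A \emph{load with reserve $\delta$} is any measurable function $r:[0,\infty)\to U_\delta$. No bound is placed on its rate of change. The tracking error and the charge drawn from the storage are
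\[
e=r-y,\qquad z(t)=\int_0^te(\tau)\,d\tau .
\]
Both $r$ and $z$ are measured. The integral constraint requires $e\to0$ and $z\to0$ when the load settles. If $e$ is integrable, this says that in each channel the area $A_a$ by which $y$ exceeds $r$ equals the area $A_b$ by which it falls short, which is the constraint of \cite{SD,AD}.

A \emph{causal compensator} is a map from loads to measurable inputs with values in $U$, such that $u$ on $[0,t]$ depends only on $r$ on $[0,t]$. This includes feedback laws that use the model and the full state. With the plant initially at rest, $x(0)=\pi(0)$, the least storage is
\[
S(\delta)=\inf_{\text{causal compensators}}\ \ \sup_{\text{loads with reserve }\delta}\ \ \sup_{t\ge0}|z(t)| .
\]
Our upper bounds on $S(\delta)$ are achieved with the integral constraint satisfied. Our lower bounds hold whether or not it is imposed.

The following lemma separates the two ways in which a moving command draws on the storage. Its leading term is the geometric phase of \cite{Landsberg}; see also \cite[Section 3]{Sinitsyn}. We need an error estimate that holds on intervals of any length. Throughout, $C$ denotes constants that depend only on the plant and $U$.

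\begin{lemma}\label{lem:area}
Under \cref{as}, there is a Lipschitz map $\Gamma:U\to\mathbb R^{p\times p}$ such that, for every Lipschitz input with values in $U$, every $x(0)\in X$ and all $0\le s<t$,
\begin{equation}\label{eq:area}
\left|\int_s^t(u-y)-\int_s^t\Gamma(u)\dot u\right|\le C\left(1+\int_s^t|\dot u|^2\right).
\end{equation}
\end{lemma}

\begin{proof}
Exponential stability implies that $A(u)=f_x(\pi(u),u)$ is Hurwitz \cite[Chapter 4]{Khalil}. Since $\pi(u)$ is the only equilibrium in the compact set $X$, it is continuous in $u$. By the implicit function theorem, it therefore extends to a $C^2$ map near each point of $U$.

Put $\xi=x-\pi(u)$. Choose $\Theta>0$ with $c_0^2e^{-2\mu_0\Theta}\le1/2$, and take the usual converse Lyapunov function
\[
V(x,u)=\int_0^\Theta|\phi(\tau,x,u)-\pi(u)|^2\,d\tau .
\]
On $X\times U$ it is $C^1$ and lies between two positive multiples of $|\xi|^2$. It satisfies
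\[
V_xf=|\phi(\Theta,x,u)-\pi(u)|^2-|\xi|^2\le-\tfrac12|\xi|^2 .
\]
Also $|V_u|\le C|\xi|$, because $\phi_u$ and $\pi'$ are bounded on the compact sets involved. Hence, along trajectories,
\begin{equation}\label{eq:V}
\dot V\le-\tfrac14|\xi|^2+C|\dot u|^2,\qquad\text{and so}\qquad \int_s^t|\xi|^2\le C\left(1+\int_s^t|\dot u|^2\right).
\end{equation}

Taylor's theorem gives $\dot x=A(u)\xi+O(|\xi|^2)$ and $y-u=h_x(\pi(u),u)\xi+O(|\xi|^2)$. With $H(u)=h_x(\pi(u),u)A(u)^{-1}$, it follows that
\[
y-u=H(u)\dot\xi+H(u)\pi'(u)\dot u+O(|\xi|^2).
\]
Set $\Gamma=-H\pi'$. Both $H$ and $\Gamma$ are $C^1$ on the compact convex set $U$, hence Lipschitz. Integration by parts gives $|\int_s^tH(u)\dot\xi|\le C+C\int_s^t|\xi||\dot u|$. Now \cref{eq:area} follows from \cref{eq:V}.
\end{proof}

To first order, $\Gamma(u)\Delta u$ is the open-loop error area of a small step $\Delta u$. The second integral in \cref{eq:area} is a line integral, so slowing the command does not reduce it.

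\subsection{Example}\label{sec:example}

Let $U=[-\tfrac12,\tfrac12]^3$ and consider
\begin{equation}\label{eq:ex}
\dot x=u-x,\qquad y=(x_1,\;x_2,\;x_3-x_1u_2+x_2u_1),\qquad x(0)=0 .
\end{equation}
\Cref{as} holds, with $X$ the ball of radius $2$. Take the load
\begin{equation}\label{eq:exload}
r_1+\mathrm ir_2=\tfrac18e^{\mathrm i\omega t},\qquad r_3=\tfrac12-\delta .
\end{equation}
Since $x_3\le\frac12$ under every admissible input,
\begin{equation}\label{eq:drain}
\dot z_3\ge x_1\dot x_2-x_2\dot x_1-\delta .
\end{equation}

First apply the compensation $u=r+\lambda z$ of \cite{AD}, which was designed for steps, to each channel, and clip it to $U$. In the first two channels the transfer function from $r$ to $x$ is $(s+\lambda)/(s^2+s+\lambda)$. At $\omega=1$ its squared modulus lies in $[\frac12,3]$ for all $\lambda>0$, so the steady amplitude of $u_1+\mathrm iu_2$ is at most $\sqrt6/8<\frac12$. If the amplitude of the load is raised slowly enough from $0$ to $\frac18$, these two channels are never clipped. The mean of $x_1\dot x_2-x_2\dot x_1$ is then at least $1/128$. Thus, for $\delta<1/128$, any finite storage is exhausted, whatever the gain $\lambda>0$.

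Other linear filters are subject to the following bound. Its hypothesis holds for any stable linear time-invariant compensation of the first two channels that does not saturate.

\begin{proposition}\label{prop:lti}
Apply the load \eqref{eq:exload} with $\omega=128\delta$ to the plant \eqref{eq:ex}. Suppose that $u$ has values in $U$ and that each of $u_1,u_2$ approaches a constant plus a sinusoid of frequency $\omega$. Then $\sup_t|z(t)|\ge1/(4096\,\delta)$.
\end{proposition}

\begin{proof}
The signal $x_1+\mathrm ix_2$ approaches a function $b_0+b_1e^{\mathrm i\omega t}+b_2e^{-\mathrm i\omega t}$, together with its derivative. Suppose that $S=\sup|z|$ is finite. Average $(\dot z_1+\mathrm i\dot z_2)e^{\mp\mathrm i\omega t}$ over a long interval and integrate by parts. This gives $|\frac18-b_1|\le\omega S$ and $|b_2|\le\omega S$. Averaging \cref{eq:drain} gives $\omega(|b_1|^2-|b_2|^2)\le\delta$. If $\omega S\le\frac18$, it follows that $\frac1{64}-\frac14\omega S\le\frac1{128}$. Hence $\omega S\ge\frac1{32}$ in every case.
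\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Storage Analysis: A Compensator that Retraces the Load}\label{sec:upper}

The design depends on how flat the boundary of $U$ is. Define
\[
\ell(\sigma)=\max\Bigl\{|u-u'|:\ u,u'\in U,\ d\bigl(\tfrac{u+u'}2\bigr)\le\sigma\Bigr\},\qquad\sigma\ge0 .
\]
This is the inverse of a modulus of convexity of $U$. We have $\ell\le2$. By compactness, $\ell(\sigma)\to\ell(0)$ as $\sigma\to0$, and $\ell(0)$ is the length of the longest segment in $\partial U$. Put
\begin{equation}\label{eq:Omega}
\Lambda(\sigma)=1+\sup_{\sigma'\ge\sigma}\frac{\ell(\sigma')}{\sqrt{\sigma'}},\qquad
K=\lfloor\log_2(1/\delta)\rfloor,\qquad
\Omega(\delta)=\sum_{i=0}^K\Lambda(2^i\delta).
\end{equation}
The only tuning parameter is a number $M\ge1$. Set
\[
\tau_i=M\Lambda(2^i\delta)\quad(0\le i\le K),\qquad L=\sum_{i=0}^K\tau_i=M\Omega(\delta).
\]
Note that $\tau_i\ge M$ and $L\ge M(K+1)$.

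We call $[jL,(j+1)L)$ \emph{period} $j$, and divide it into consecutive \emph{slots} $0,\dots,K$ of lengths $\tau_0,\dots,\tau_K$. The load is recorded through its averages
\[
v_j=\frac1L\int_{(j-1)L}^{jL}r\quad(j\ge1),\qquad v_j=0\quad(j\le0).
\]
Define the indices
\[
k_i(j)=\begin{cases}j-2^i&\text{if }0\le i\le K\text{ and }2^i\text{ divides }j,\\ j&\text{otherwise.}\end{cases}
\]
The feedforward signal $w$ is given by the following rule:
\begin{equation}\label{eq:w}
\text{in slot $i$ of period $j$, $w$ moves at constant velocity from $v_{k_i(j)}$ to $v_{k_{i+1}(j)}$.}
\end{equation}
Thus a binary counter is advanced from $j-1$ to $j$ one digit at a time, and $w$ visits the average stored at each intermediate reading. For instance, if $K\ge2$, then in period $12$ it travels $v_{11}\to v_{10}\to v_8\to v_{12}$ and rests there.

Since $k_0(j)=j-1=k_{K+1}(j-1)$, the signal $w$ is continuous. It is causal, takes values in $U_\delta$, vanishes in period $0$, and satisfies $|\dot w|\le2/M$. The filter needs only the current average and, for each $i$, the latest earlier one whose index is a multiple of $2^i$.

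The compensator is
\begin{equation}\label{eq:comp}
u=w+\rho\,\sat(z/L),\qquad\rho=d(w),\qquad\sat(\zeta)=\frac{\zeta}{\max\{1,|\zeta|\}} .
\end{equation}
As $|u-w|\le d(w)$, the command stays in $U$. The closed loop therefore has a unique solution for all time, and $u$ is Lipschitz. Once the load has been constant for long enough and $|z|\le L$, \cref{eq:comp} is exactly the compensation of \cite{AD}, with integral gain $d(r)/L$.

We first establish the properties of the filter. They do not involve the plant.

\begin{lemma}\label{lem:filter}
Let $r$ be a load with reserve $\delta$, let $0\le s<t$, and put $P=L+\int_s^t\rho$. Then, for every continuous $\Gamma:U\to\mathbb R^{p\times p}$,
\begin{subequations}
\begin{gather}
\left|\int_s^t(r-w)\right|\le4L,\label{eq:fa}\\
\left|\int_s^t\Gamma(w)\dot w\right|\le\frac{16P}{M}\max_U\|\Gamma\|,\label{eq:fb}\\
\int_s^t|\dot\rho|\le\frac{8P}M,\qquad\int_s^t|\dot w|^2\le\frac{7P}{M^2}.\label{eq:fc}
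\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
For $i\le K$ and $J\ge0$, the sum $\sum_{j=1}^J(v_j-v_{k_i(j)})$ telescopes to $v_{2^i\lfloor J/2^i\rfloor}$, so its norm is at most $1$. For $i=K+1$ the sum is zero. The integral of $w$ over slot $i$ of period $j$ is $\tau_i(v_{k_i(j)}+v_{k_{i+1}(j)})/2$. Hence $\int_0^{(J+1)L}w$ differs by at most $\sum_i\tau_i=L$ from
\[
L\sum_{j=1}^Jv_j=\int_0^{JL}r .
\]
If $t$ lies in period $J$, replacing both upper limits by $t$ changes the difference by at most $L$. Thus $|\int_0^t(r-w)|\le2L$ for every $t$, which proves \cref{eq:fa}.

Suppose that $[s,t]$ meets $N$ periods, and let $I$ be their union. Since $\delta\le\rho\le1$,
\begin{equation}\label{eq:count}
NL\delta\le\int_I\rho\le2P .
\end{equation}

For $j\ge1$, let $i(j)$ be the largest $i\le K$ such that $2^i$ divides $j$, and call $j-2^{i(j)}$ the parent of $j$. This makes the nonnegative integers into a tree with root $0$. In period $j\ge1$, each slot $i<i(j)$ takes the index from $j-2^i$ to its parent $j-2^{i+1}$. Slot $i(j)$ takes it from the parent of $j$ to $j$. In later slots it is constant. The index therefore performs a walk on this tree.

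The line integral of $\Gamma$ along a segment has norm at most $2\max\|\Gamma\|$, and it changes sign when the segment is reversed. In a walk on a tree, all traversals cancel in pairs except for one traversal of each edge on the simple path between the endpoints. Every $j$ is within $K$ edges of $2^K\lfloor j/2^K\rfloor$, and consecutive multiples of $2^K$ are adjacent. For the walk during $I$, the simple path thus has at most $2K+1+N2^{-K}$ edges. Passing from $I$ to $[s,t]$ removes at most $2(K+1)$ whole or partial segments. Therefore
\[
\left|\int_s^t\Gamma(w)\dot w\right|\le2\bigl(4(K+1)+N2^{-K}\bigr)\max\|\Gamma\| .
\]
Here $K+1\le L/M\le P/M$. Also $N2^{-K}\le2N\delta\le4P/L\le4P/M$ by \cref{eq:count}. This proves \cref{eq:fb}.

On a slot of length $\tau_i$, the function $\rho$ is concave and nonnegative. Hence
\begin{equation}\label{eq:concave}
\tau_i\max_{\rm slot}\rho\le2\int_{\rm slot}\rho,\qquad
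\int_{\rm slot}|\dot\rho|\le2\max_{\rm slot}\rho\le\frac4M\int_{\rm slot}\rho .
\end{equation}
Summing over $I$ gives the first bound in \cref{eq:fc}. Next, let $D$ be the length of the segment traversed in the slot, let $m$ be the value of $d$ at its midpoint, and put $\sigma=\max\{m,2^i\delta\}$. Then
\[
D\le\ell(\sigma)\le\Lambda(2^i\delta)\sqrt\sigma=\tau_i\sqrt\sigma/M .
\]
Using \cref{eq:concave}, we get
\[
M^2\int_{\rm slot}|\dot w|^2=\frac{M^2D^2}{\tau_i}\le\tau_i(m+2^i\delta)\le2\int_{\rm slot}\rho+2^i\delta\,\tau_i .
\]
Motion occurs in slot $i$ only if $2^i$ divides $j$, which holds for at most $N2^{-i}+1$ of the periods in $I$. Since $2^i\delta\le1$,
\[
M^2\int_I|\dot w|^2\le4P+\sum_{i=0}^K(N2^{-i}+1)2^i\delta\,\tau_i\le4P+NL\delta+L\le7P.\qedhere
\]
\end{proof}

The quantity $\int\rho$ is the charge that the feedback can return during $[s,t]$. Up to a term of order $L$, \cref{lem:filter} makes both the geometric phase and the quadratic loss a small fraction of it. This leads to the main theorem.

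\begin{theorem}\label{thm:upper}
Let \cref{as} hold. There is $M_0$, depending only on the plant and $U$, such that the following hold for the compensator \eqref{eq:w}--\eqref{eq:comp}, for all $M\ge M_0$, all $0<\delta\le a/2$, all $x(0)\in X$ and all loads with reserve $\delta$.
\begin{enumerate}
\item[(i)] $|z(t)|\le400\,M\,\Omega(\delta)$ for all $t\ge0$.
\item[(ii)] If $r(t)$ converges, then $e(t)\to0$ and $z(t)\to0$. If $r$ is eventually constant, the convergence is exponential, and $A_a=A_b<\infty$ in every channel.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $q=\rho\sat(z/L)$, so that $u=w+q$. The map $\sat$ is $1$-Lipschitz, $|\dot z|\le C$, and $|\dot\rho|\le|\dot w|\le2/M$. Hence $|\dot q|\le|\dot\rho|+C\rho/M\le C$. By \cref{eq:fc}, on any interval $[s,t]$,
\[
\int_s^t|\dot q|\le\frac{CP}M,\qquad\int_s^t|\dot u|^2\le2\int_s^t|\dot w|^2+C\int_s^t|\dot q|\le\frac{CP}M .
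\]
Let $\Gamma$ be the map of \cref{lem:area}. Since it is Lipschitz and $|q|\le\rho$,
\[
|\Gamma(u)\dot u-\Gamma(w)\dot w|\le C\rho|\dot w|+C|\dot q|\le C\rho/M+C|\dot q| .
\]
Combine these estimates with \cref{eq:area,eq:fb} and with $1\le P/M$. We obtain $|\int_s^t(u-y)|\le C_1P/M$, where $C_1$ depends only on the plant and $U$. Take $M\ge9C_1$. Since
\begin{equation}\label{eq:zdot}
\dot z=-q+(r-w)+(u-y),
\end{equation}
\cref{eq:fa} gives
\begin{equation}\label{eq:key}
\left|z(t)-z(s)+\int_s^tq\right|\le4L+\frac19\left(L+\int_s^t\rho\right).
\end{equation}

Put $R=32L$. As $\delta\le\rho\le1$, we can divide $[0,\infty)$ into consecutive intervals over each of which $\rho$ has integral $R$. On any part of such an interval $[s,t]$, the right side of \cref{eq:key} is at most $R/4$. Thus $|z-z(s)|\le5R/4$ throughout $[s,t]$.

Suppose that $|z(s)|\ge10R$. Then $|z|>L$ on $[s,t]$, so $q=\rho z/|z|$ there, and
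\[
\left|\frac z{|z|}-\frac{z(s)}{|z(s)|}\right|\le\frac{2|z-z(s)|}{|z(s)|}\le\frac14 .
\]
By \cref{eq:key}, $|z(t)|\le|z(s)|-R+R/4+R/4<|z(s)|$. Since $z(0)=0$, induction gives $|z|\le45R/4$ at all division points. Hence $|z|\le50R/4=400L$ at all times.

(ii) Let $\psi$ be the function with $\psi(0)=0$ and $\nabla\psi(z)=\sat(z/L)$. It equals $|z|^2/(2L)$ for $|z|\le L$ and $|z|-L/2$ otherwise. Let $\xi$ and $V$ be as in \cref{lem:area}, and put $\eta=|r-w|+|\dot w|$, which is at most $4$. Below, $C'$ denotes constants that may also depend on $\delta$ and $M$. From \cref{eq:zdot}, part (i) and $|u-y|\le C|\xi|$,
\[
\frac d{dt}\bigl(\rho\psi(z)\bigr)\le-\tfrac12|q|^2+C_2|\xi|^2+C'\eta,\qquad
|\dot u|\le\frac{|q|+C|\xi|}M+2\eta,
\]
where $C_2$ depends only on the plant and $U$. Set $W=\rho\psi(z)+(4C_2+2)V$. By \cref{eq:V},
\[
\dot W\le-\Bigl(\frac12-\frac C{M^2}\Bigr)\bigl(|q|^2+|\xi|^2\bigr)+C'\eta .
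\]
Increase $M_0$ so that $C/M^2\le1/4$. On $|z|\le400L$ we have $|q|\ge\delta|z|/(400L)$, and $W$ lies between two positive multiples of $|z|^2+|\xi|^2$. Therefore $\dot W\le-\mu_1W+C'\eta$ for some $\mu_1>0$.

Period $j$ uses only averages with index at least $j-2^K$. So $\eta\to0$ if $r$ converges, and $\eta$ is eventually zero if $r$ is eventually constant. Thus $z$ and $\xi$ tend to zero, exponentially in the second case. By \cref{eq:zdot}, the same holds for $e=\dot z$.
\end{proof}

\begin{corollary}\label{cor:rates}
Under \cref{as}, the compensator of \cref{thm:upper} gives the following bounds as $\delta\to0$.
\begin{enumerate}
\item[(a)] $S(\delta)=O(\delta^{-1/2})$ for every operating region.
\item[(b)] $S(\delta)=o(\delta^{-1/2})$ if $\partial U$ contains no segment.
\item[(c)] $S(\delta)=O(\delta^{\beta-1/2})$ if $\ell(\sigma)=O(\sigma^\beta)$ with $0<\beta<1/2$.
\item[(d)] $S(\delta)=O(\log(1/\delta))$ if $\ell(\sigma)=O(\sigma^{1/2})$, as for an ellipsoid.
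\end{enumerate}
\end{corollary}

\begin{proof}
If $\ell(\sigma)\le C\sigma^\beta$ with $0\le\beta\le1/2$, then $\Lambda(\sigma)\le C\sigma^{\beta-1/2}$ for $\sigma\le1$. Summing in \cref{eq:Omega} gives (a), (c) and (d). For (b), put $F(\sigma)=\sqrt\sigma\,\Lambda(\sigma)$, which is at most $3$ on $(0,1]$. Splitting the supremum in \cref{eq:Omega} at $\sigma'=\sqrt\sigma$ gives
\[
F(\sigma)\le\sqrt\sigma+\max\{\ell(\sqrt\sigma),2\sigma^{1/4}\}\to0\qquad(\sigma\to0).
\]
Hence $\sqrt\delta\,\Omega(\delta)=\sum_{i\le K}2^{-i/2}F(2^i\delta)\to0$ by dominated convergence.
\end{proof}

In particular, the plant of \cref{sec:example} can be operated with storage $O(\delta^{-1/2})$, against the order $\delta^{-1}$ in \cref{prop:lti}.

\subsection{Single-Output Systems}

For $p=1$, the setting of \cite{AD}, the storage need not grow at all as the reserve shrinks. Use the construction above with $K=0$. Then $w$ simply interpolates successive averages of the load, and $L=M\Lambda(\delta)$. For an interval $\ell(\sigma)\le2\min\{\sigma,1\}$, so $L\le3M$.

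The inequality $2^{-K}\le2\delta$ was used only to prove \cref{eq:fb}. For $p=1$, the product $\Gamma(w)\dot w$ is the derivative of a bounded function of $w$. Its integral is therefore at most $C\le CP/M$ in absolute value, which replaces \cref{eq:fb}. The rest of the proof is unchanged. Thus, for $M$ above a threshold independent of $\delta$, conclusion (ii) holds and $|z|\le1200M$ under every load with reserve $\delta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds for Systems with Ramping Losses}\label{sec:lower}

A lower bound cannot hold for every plant. For a linear plant, $u=r$ already keeps $z$ bounded. We consider sources whose efficiency drops while they ramp.

Call a plant satisfying \cref{as} \emph{lossy} if there is $\kappa>0$ such that every output generated from rest by an input with values in $U$ has the form
\begin{equation}\label{eq:lossy}
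y=(1-E)g,\qquad g(t)\in U,\qquad\kappa|\dot g|^2\le E\le1,
\end{equation}
with $g$ locally absolutely continuous and $E$ measurable. Here $g$ is the gross output and $E$ is the fraction lost. For every operating region, an example is the polynomial system
\[
\dot x=u-x,\qquad y=\bigl(1-\tfrac18|u-x|^2\bigr)x,
\]
with $g=x$ and $\kappa=1/8$.

Let $\chi(\nu)=\max_{u\in U}\nu\cdot u$. For unit vectors $\nu$ we have $a\le\chi(\nu)\le1$. The next lemma describes the choice that a lossy source faces when the load jumps along a nearly flat part of $\partial U$. If it follows the load, it loses charge in the normal direction. If it does not, it draws charge in the tangential direction.

\begin{lemma}\label{lem:swing}
For a lossy plant there is $c_1>0$, depending only on $a$ and $\kappa$, with the following property. Let $\nu,b$ be unit vectors, and let $u^+,u^-\in U$ satisfy
\[
\nu\cdot u^\pm\ge\chi(\nu)-\sigma,\qquad b\cdot(u^+-u^-)\ge D,\qquad\text{where }\ \delta\le\sigma\le c_1D .
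\]
Put $\tau=c_1D/\sqrt\sigma$. Suppose that, along a trajectory from rest, the load equals $(1-\delta/a)u^+$ on $(t_0,t_0+\tau)$ and $(1-\delta/a)u^-$ on $(t_0+\tau,t_0+2\tau)$, and that
\begin{equation}\label{eq:norise}
\nu\cdot z(t_0+2\tau)\le\nu\cdot z(t_0)+\sigma\tau .
\end{equation}
Then $\nu\cdot z\ge\nu\cdot z(t_0)-4\sigma\tau/a$ on $[t_0,t_0+2\tau]$, and two values of $b\cdot z$ on this interval differ by at least $\tau D/8$.
\end{lemma}

\begin{proof}
On this interval $\nu\cdot r\ge\chi(\nu)-\sigma-\delta/a\ge\chi(\nu)-2\sigma/a$. By \cref{eq:lossy}, $\nu\cdot y\le(1-E)\chi(\nu)\le\chi(\nu)-aE$. Hence
\[
\nu\cdot\dot z\ge aE-2\sigma/a .
\]
This proves the first claim. With \cref{eq:norise} and the Cauchy--Schwarz inequality, it also gives
\[
\int_{t_0}^{t_0+2\tau}E\le\frac{5\sigma\tau}{a^2}\le\frac{5c_1}{a^2}\,\tau D,\qquad
\int_{t_0}^{t_0+2\tau}|\dot g|\le\frac\tau a\sqrt{\frac{10\sigma}\kappa}=\frac{c_1}a\sqrt{\frac{10}\kappa}\,D .
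\]
Write $z_k=z(t_0+k\tau)$. Integrate $\dot z=r-g+Eg$ over the two halves of the interval and subtract. Since $1-\delta/a\ge1/2$ and $|g|\le1$,
\[
b\cdot(2z_1-z_0-z_2)\ge\frac{\tau D}2-\tau\int|\dot g|-\int E\ge\frac{\tau D}4
\]
if $c_1$ is small enough. So $b\cdot(z_1-z_k)\ge\tau D/8$ for $k=0$ or $k=2$.
\end{proof}

\begin{theorem}\label{thm:flat}
Let the plant be lossy, and let $\partial U$ contain a segment of length $D>0$. For each $0<\delta\le\min\{a/2,c_1D\}$ there is a periodic load with reserve $\delta$ for which every input with values in $U$, applied from rest, gives
\[
\sup_t|z(t)|\ge\frac{c_1D^2}{16\sqrt\delta}.
\]
Consequently, for a lossy plant, $S(\delta)=\Theta(\delta^{-1/2})$ if and only if $\partial U$ contains a segment.
\end{theorem}

\begin{proof}
Let $u^\pm$ be the endpoints of the segment, let $b$ be its direction, and let $\nu$ be an outer unit normal at its midpoint. Then $\nu\cdot u^\pm=\chi(\nu)$. Take $\sigma=\delta$ and repeat the load of \cref{lem:swing} periodically. If $z$ is bounded, then \cref{eq:norise} holds in some cycle, and the lemma gives $2\sup|z|\ge\tau D/8$. The last statement follows from parts (a) and (b) of \cref{cor:rates}.
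\end{proof}

\subsection{Strictly Convex Operating Regions}

We now show that the exponents in \cref{cor:rates}(c) cannot be improved. Using \cref{lem:swing} for a single chord is not enough for this. However, a causal compensator must be prepared for the load to move along any nearly flat part of the boundary, and the requirements of the different parts add up.

\begin{theorem}\label{thm:all}
For every $\beta\in(0,1/2)$ there is a strictly convex operating region $U\subset\mathbb R^2$ with $\ell(\sigma)=O(\sigma^\beta)$, such that every lossy plant on $U$ has $S(\delta)=\Theta(\delta^{\beta-1/2})$.
\end{theorem}

\begin{proof}
Choose $\varepsilon\in(0,1/2)$ with $(\varepsilon/2)^\beta=1/2$. Construct a Cantor set in $[0,1]$ by repeatedly keeping the two end pieces, of relative length $\varepsilon$, of each interval. Generation $k$ consists of $2^k$ disjoint closed intervals of length $\varepsilon^k$. Let $\mu$ be the probability measure that gives each of them mass $2^{-k}$. With $b(\theta)=(\cos\theta,\sin\theta)$, define
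\[
U=\Bigl\{u_\varphi=\int\varphi(\theta)b(\theta)\,d\mu(\theta):\ \varphi\text{ measurable},\ |\varphi|\le1\Bigr\}.
\]
This set is compact and convex, and it lies in the unit disc. It contains a disc about the origin, since $\chi(\nu)=\int|\nu\cdot b|\,d\mu>0$ for each unit vector $\nu$. With $\varphi_\nu=\sign(\nu\cdot b)$,
\begin{equation}\label{eq:depth}
\chi(\nu)-\nu\cdot u_\varphi=\int|\nu\cdot b|\,|\varphi_\nu-\varphi|\,d\mu .
\end{equation}

\emph{Upper bound.} Take a chord whose midpoint is within $\sigma\in(0,1]$ of $\partial U$, and let $\nu$ be an outer unit normal at the nearest boundary point. For either endpoint $u_\varphi$, the quantity in \cref{eq:depth} is at most $2\sigma$. The set of $\theta\in[0,1]$ with $|\nu\cdot b(\theta)|\le\varepsilon^k$ is covered by two intervals of length $4\varepsilon^k$. Each meets at most six intervals of generation $k$, so the set has mass at most $12\cdot2^{-k}$. Therefore
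\[
|u_\varphi-u_{\varphi_\nu}|\le\int|\varphi-\varphi_\nu|\,d\mu\le24\cdot2^{-k}+2\sigma\varepsilon^{-k}.
\]
Choosing the largest $k$ with $(\varepsilon/2)^k\ge\sigma$ gives $\ell(\sigma)\le C\sigma^\beta$. Thus $U$ is strictly convex, and \cref{cor:rates}(c) applies.

\emph{Lower bound.} Let $\delta$ be small, and let $k$ be the largest integer with $2(\varepsilon/2)^k\ge\delta$. Put
\[
\sigma=2(\varepsilon/2)^k,\qquad D=2^{-k}=(\sigma/2)^\beta,\qquad\tau=c_1D/\sqrt\sigma .
\]
Then $\delta\le\sigma\le2\delta/\varepsilon$, and $\sigma\le c_1D$ because $k$ is large. Suppose that a causal compensator keeps $|z|\le S$ under all loads with reserve $\delta$. Let $Z$ be the closed convex hull of all values of $z$, over all such loads and all times. It lies in a disc of radius $S$, so its perimeter is at most $7S$.

Fix an interval $I$ of generation $k$, with left endpoint $\theta_I$. Let $b=b(\theta_I)$, and let $\nu$ be $b$ rotated counterclockwise by a right angle. Define $u^\pm$ by taking $\varphi=\pm1$ on $I$ and $\varphi=\varphi_\nu$ elsewhere. By \cref{eq:depth}, $\nu\cdot u^\pm\ge\chi(\nu)-\sigma$. Moreover,
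\[
b\cdot(u^+-u^-)=2\int_I\cos(\theta-\theta_I)\,d\mu\ge D .
\]

Choose a load and a time $t_0$ at which $\nu\cdot z(t_0)$ is within $\sigma\tau$ of its maximum over $Z$. After $t_0$, replace this load by that of \cref{lem:swing}. By causality, $z(t_0)$ does not change. The new trajectory also stays in $Z$, so \cref{eq:norise} holds. The lemma gives $z^+,z^-\in Z$ with
\[
\nu\cdot z^\pm\ge\max_{\zeta\in Z}\nu\cdot\zeta-\frac{5\sigma\tau}a,\qquad b\cdot(z^+-z^-)\ge\frac{\tau D}8 .
\]

Put $\alpha=160\sigma/(aD)=320\varepsilon^k/a$, which is less than $1$ for large $k$. Let $\zeta_I^\pm$ maximize $(\nu\cos\alpha\pm b\sin\alpha)\cdot\zeta$ over $Z$. Comparing $\zeta_I^\pm$ with $z^\pm$ gives
\[
\pm\,b\cdot(z^\pm-\zeta_I^\pm)\le(\cot\alpha)\,\nu\cdot(\zeta_I^\pm-z^\pm)\le\frac{5\sigma\tau}{a\alpha}=\frac{\tau D}{32}.
\]
Hence $|\zeta_I^+-\zeta_I^-|\ge\tau D/16$.

The endpoints $\theta_I$ are more than $\varepsilon^k$ apart. Keep every $J$th interval, where $J=\lceil640/a\rceil$. At least $2^k/J$ intervals remain, and their arcs $[\theta_I-\alpha,\theta_I+\alpha]$ are disjoint on the circle. Support points of a planar convex set occur in the same cyclic order as their normals. The distances $|\zeta_I^+-\zeta_I^-|$ for the remaining intervals therefore sum to at most the perimeter of $Z$. Thus
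\[
7S\ge\frac{2^k}J\cdot\frac{\tau D}{16}=\frac\tau{16J}=\frac{c_12^{-\beta}}{16J}\,\sigma^{\beta-1/2}.
\]
Since $\sigma\le2\delta/\varepsilon$, the lower bound follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}

A smooth, exponentially stable source with unit DC gain, in the sense of \cref{as}, can follow every load with reserve $\delta$ using storage $O(\delta^{-1/2})$, and it can satisfy the integral constraint whenever the load settles. The geometric phase can force storage of order $\delta^{-1}$ on unsaturated time-invariant linear designs, but it is not a fundamental obstacle. A periodic linear filter cancels it without identifying it. The quadratic loss is fundamental. For lossy sources it makes the order $\delta^{-1/2}$ exact precisely when the boundary of the operating region contains a segment, and every smaller positive exponent is exact for some planar region.

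The constants have not been optimized, and the storage is modeled as an ideal integrator. We do not claim that \cref{thm:upper} is optimal for each individual strictly convex region. In particular, we have no matching lower bound for the logarithm in \cref{cor:rates}(d).

\end{document}
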